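# Coloring the Interference Graph of a Wireless Network from Passive Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to measure an interference graph is to place interfering transmitters on different channels. We ask how many channels this takes when the graph is unknown and only $k$ passively observed transmission patterns are available. We use the synchronized carrier sensing model of Yang, Draper and Nowak, with $n$ nodes, direct interference of maximum degree $d$, and traffic probability $p$. Let $q=(1-(1-p)^{d+1})/(d+1)$.

We determine the minimax trade-off between channels and observations, to leading order, when $d\to\infty$ and $1/q=n^{o(1)}$. About $(\log n)/(2q)$ observations bring the number of channels down from a power of $n$ to $(\log n)/(2q)$. Further observations save nothing, to leading order, until $k$ reaches $(\log n)/(2q^2)$. From there every $1/q$ observations save one channel, and $d+1$ channels become sufficient at the sharp threshold $k=(\log n)/q^2$. Simple polynomial-time rules attain the whole curve. The lower bounds for observation periods below this threshold hold even when the graph is known to be a forest. They rest on a theorem about monochromatic disjoint pairs in colorings of random sets.

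## I. Introduction

Access points (APs) that can hear each other must share airtime unless they operate on different channels. Channel assignment is therefore a coloring problem on the interference graph. If the graph is known and has maximum degree $d$, then $d+1$ channels suffice.

In practice the graph has to be measured. Yang, Draper and Nowak [1] analyzed a controller that only records which APs transmit in each session. They showed that, at a fixed traffic level, order $d^2\log n$ sessions are necessary and sufficient to recover the graph. Channel assignment is the first application they name.

A coloring, however, contains far less information than the graph. Moreover, every observed pattern is an independent set, and so is already a usable color class. It is natural to hope that a good assignment can be found long before the graph is known. We ask exactly how the number of channels depends on the length of the observation period.

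Write $L=\log n$, and let $q$ be as in the abstract, so that $q$ is of order $\min\{p,1/d\}$. For $d\to\infty$ and $1/q=n^{o(1)}$, the answer has four regimes.

| Observations $k$ | Channels needed in the worst case |
|---|---|
| $\gamma L/q$, with $\gamma<1/2$ | $n^{1-2\gamma+o(1)}$ |
| from just above $L/(2q)$ to $L/(2q^2)$ | $(1/2+o(1))\,L/q$ |
| $\kappa L/q^2$, with $1/2\le\kappa\le1$ | $(1-\kappa+o(1))\,L/q$ |
| $\kappa L/q^2$, with $\kappa>1$ | $d+1$ |

The second row is a plateau. The observation period grows by a factor $1/q\ge d+1$, and the leading term does not move. At constant $p$, any assignment with $o(d\log n)$ channels needs order $d^2\log n$ observations, which is enough to recover the whole graph up to a constant factor. This remains true for forests, which are 2-colorable. We also find the trade-off for assignments that must be guaranteed correct, and the number of conflicts that remain when there are too few channels.

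Our problem is related to graph reconstruction from maximal independent set queries. Konrad, O'Sullivan and Traistaru [2] showed that $O(d^2\log n)$ such queries suffice. Michel and Scott [3] showed that $\Omega(d^2\log(n/d)/\log d)$ are needed even adaptively. So active probing helps little with reconstruction, whereas we will see that it helps enormously with coloring. Decentralized channel selection [4], [5] is also active, since nodes try channels and react to conflicts. Assadi, Chen and Khanna [6] color a graph without reading all of it, using adjacency and neighbor queries. Their lower bound hides a random matching, as ours does. We know of no earlier bounds of the above kind for coloring from passive observations.

The problem is also related to Kneser graphs, in which two sets are adjacent when they are disjoint. Associate with each AP the set of sessions in which it transmits. Interfering APs have disjoint sets, so a safe channel is an intersecting family. Kleitman [7] bounded the union of $r$ intersecting families using a correlation inequality [8]; see [9, Lemma 19] for the biased version. Gauy, Hàn and Oliveira [10] found the largest single intersecting family in a random sample, using eigenvalues and the container method of Kleitman and Winston [11]. Kiselev and Kupavskii [12] studied colorings of Kneser graphs with random edges. We need something different: a count of monochromatic disjoint pairs, for a growing number of colors, in a sparse sample of the vertices. Our proof uses containers in the style of Sapozhenko [13], one per color as in [14]. The additional observation is that these containers can be taken to be increasing families, so that Kleitman's argument applies to them.

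Logarithms are natural, $[k]=\{1,\dots,k\}$, and $n\ge3$. A family of sets is *increasing* if it is closed under taking supersets.

Section II describes the model and the algorithms. Section III states the upper bounds, the lower bounds and the resulting trade-off. Section IV concludes. Proofs are in the appendix.

## II. Problem Formulation

### A. Protocol and Interference Graph

The graph $G$ has $n$ APs as nodes, and an edge joins two APs that can sense each other. This is the direct interference graph of [1]; we do not consider hidden terminals. Let $\mathcal G_d$ be the set of such graphs with maximum degree at most $d$.

During the observation period all APs use one channel. In each session, the APs with traffic are processed in order of their back-off times. An AP transmits unless one of its neighbors has already started. We write $X_i(t)=1$ if AP $i$ transmits in session $t$, and $X_i(t)=0$ otherwise. The *signature* of AP $i$ is
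$$x_i=\{t\in[k]:X_i(t)=1\}.$$

### B. Assignment Problem and Algorithms

An *$r$-channel rule* maps the signatures to an assignment $c:[n]\to[r]$. It may be randomized and may depend on $n,d,p$. A *conflict* is an edge whose endpoints receive the same channel. The rule *succeeds* if there is no conflict.

A *certified* rule may decline to answer, which counts as failure. On every admissible graph, the probability that it outputs an assignment with a conflict must be zero.

Let $r^*(k)$ be the least $r$ for which some $r$-channel rule succeeds with probability at least $1/2$ on every graph in $\mathcal G_d$. Define $r^\circ(k)$ in the same way for certified rules. Clearly $r^*(k)\le r^\circ(k)$.

We use two rules, each with a parameter $s\le k$. In both, an AP whose first transmission is in session $t\le s$ receives channel $t$. This creates no conflict. Let $W$ be the set of APs that are silent in the first $s$ sessions.

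- The *first-transmission rule* gives each AP in $W$ one of $R$ spare channels, independently and uniformly.
- The *two-stage rule* forms the graph $H$ on $W$ in which two APs are adjacent if their signatures are disjoint. It colors $H$ with new channels, greedily in smallest-last order [15].

The first stage is the classical covering by random independent sets [16]. The graph $H$ is the estimate of [1], restricted to $W$. It contains every true edge inside $W$, so the two-stage rule never creates a conflict.

### C. Statistical Model

**Assumption 1** (as in [1]). Sessions are synchronized. In each session, each AP has traffic with probability $p\in(0,1)$ and draws a uniform continuous back-off time. All these variables are independent.

Equivalently, in each session AP $i$ draws $U_i$ uniformly from $[0,1]$. It *contends* if $U_i\le p$, and contenders are processed in increasing order of $U_i$. Put
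$$L=\log n,\qquad q=\frac{1-(1-p)^{d+1}}{d+1},\qquad \epsilon=\frac1{\sqrt d}+\frac{\log(L/q)}{L}.$$
The quantity $\epsilon$ is our relative error. It tends to zero when $d\to\infty$ and $1/q=n^{o(1)}$. We will use repeatedly that
$$d\ge\epsilon^{-2},\qquad n^{\epsilon}\ge L/q\ge dL. \tag{1}$$

## III. Main Results

### A. An Upper Bound for Short Observation Periods

**Theorem 1.** *On every $G\in\mathcal G_d$, the first-transmission rule with $s+R$ channels has at most*
$$\frac{nd}{2R}\,e^{-2sq}$$
*conflicts in expectation. Also, $r^\circ(k)\le k+\lceil 2ne^{-kq}\rceil$.*

The proof is in Appendix A. A conflict requires both endpoints of an edge to stay silent, which explains the factor 2 in the exponent.

**Remark.** With $R=1$ and $s\approx L/(2q)$, the rule may put about $\sqrt n$ APs on the same spare channel. It succeeds because these APs are unlikely to contain an edge, although the observations do not prove this.

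### B. An Upper Bound for Long Observation Periods

**Theorem 2.** *Let $\epsilon\le1/100$, and suppose that $0\le s\le k$ satisfies*
$$sq+(k-s)q^2\ge(1+100\epsilon)L.$$
*On every $G\in\mathcal G_d$, the two-stage rule uses at most $s+d+1$ channels with probability at least $1-1/n$.*

The proof is in Appendix B. The graph $H$ may still contain many false edges. We show that they form clusters too small to obstruct a $(d+1)$-coloring.

**Remark.** Taking $s=0$ gives an assignment with $d+1$ channels after $(1+o(1))L/q^2$ observations, as $\epsilon\to0$. Since $q\ge p/(d+1)$, this is asymptotically at most half of the period that [1, Theorem 1] prescribes for recovering the graph.

### C. Monochromatic Disjoint Pairs among Random Sets

The lower bounds depend on the following statement, which does not involve the protocol.

**Theorem 3.** *Let $0<u\le1/2$. Let $x_1,\dots,x_N$ be independent random subsets of $[k]$, each containing every element independently with probability $u$. For $r\ge1$ put*
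$$\beta=(1-u-u^2)^r,\qquad \tau=u^6\exp\left(-\frac{ku^2}{(1-u)^2}\right).$$
*Suppose that $\beta\tau N\ge32r\log(N+1)$. Then, with probability at least $1-e^{-\beta N/32}$, every coloring $c:[N]\to[r]$ has at least*
$$\frac{\beta^2\tau N^2}{128\,r}$$
*pairs $i<j$ with $c(i)=c(j)$ and $x_i\cap x_j=\emptyset$.*

The proof is in Appendix C. Apart from sets with many disjoint partners of their own color, each color class nearly lies in an increasing family of measure about $u$. Any $r$ such families leave measure $\beta$ uncovered. The sample points in the uncovered part supply the pairs.

**Remark.** For small $u$, the exponential factor in the bound is about $e^{-2ru-ku^2}$. This matches the coloring that gives each set its least element of $[r-1]$, with one spare color for the remaining sets.

### D. A Minimax Lower Bound

**Theorem 4.** *Let $\mathcal F$ be either the forests in $\mathcal G_d$ or the unit interval graphs in $\mathcal G_d$. Rules may be told that $G\in\mathcal F$. In (a) and (b), assume that $\epsilon\le1/100$ and*
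$$rq+kq^2\le(1-100\epsilon)L. \tag{2}$$

*(a) Every certified $r$-channel rule succeeds with probability at most $1/n$ on some $G\in\mathcal F$.*

*(b) For every $r$-channel rule there is $G\in\mathcal F$ on which, with probability at least $1-n^{-\epsilon}$, the number of conflicts is at least*
$$\left\lfloor n^{1-100\epsilon}e^{-2rq}\right\rfloor.$$

*(c) Fix any $d\ge2$ and $p\in(0,1)$. If $k\le L/(20q^2)$ and $r\le L/(20q)$, then the worst-case success probability over $\mathcal F$ of any $r$-channel rule tends to zero as $n\to\infty$.*

The proof is in Appendix D. The lower bound of [1] adds one edge between two cliques. A single hidden edge is too easy to avoid when coloring, so we hide a random matching of such edges. Theorem 3 shows that any assignment gives the same channel to many pairs that could have been matched. A switching argument shows that many of them actually are.

**Remark.** Passivity is essential. A controller that chooses the contenders can repeatedly let all unassigned APs contend and give the winners a new channel. Each loser then has one fewer unassigned neighbor, so $d+1$ sessions produce an assignment with $d+1$ channels.

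### E. The Trade-off

**Theorem 5.** *Consider any sequence of parameters with $\epsilon\to0$.*

*(i) Suppose $kq/L\to\gamma$. If $\gamma<1/2$, then $r^*(k)=n^{1-2\gamma+o(1)}$. If $\gamma<1$, then $r^\circ(k)=n^{1-\gamma+o(1)}$.*

*(ii) Suppose $kq^2/L\to\kappa\in[0,1]$. If $\liminf kq/L>1/2$, then*
$$r^*(k)=\left(\min\{\tfrac12,\,1-\kappa\}+o(1)\right)\frac Lq .$$
*If $\liminf kq/L>1$, then*
$$r^\circ(k)=(1-\kappa+o(1))\frac Lq .$$

*(iii) If $\liminf kq^2/L>1$, then $r^*(k)=r^\circ(k)=d+1$ eventually.*

The proof, in Appendix E, combines the preceding results.

**Remark.** Fix $r\sim\rho L/q$ with $0<\rho<1/2$, and let $k\ge r$ with $kq^2/L\to\kappa$. For $\kappa<1-\rho$, Theorems 1 and 4(b) show that the minimax number of conflicts is $n^{1-2\rho+o(1)}$. This is attained by a rule that ignores everything after session $r$. For $\kappa>1-\rho$, Theorem 2 gives no conflicts at all. The later observations therefore leave the exponent unchanged until they remove every conflict.

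## IV. Conclusions

We have determined how the number of channels for an unknown interference graph depends on the passive observation period, to leading order as $d\to\infty$ with $1/q=n^{o(1)}$. At constant traffic, an assignment with order $d\log n$ channels takes order $d\log n$ observations. Improving its leading constant takes order $d^2\log n$.

The sharp statements are asymptotic. We have not optimized the error terms, and the condition $\epsilon\le1/100$ requires $d\ge10^4$. For small $d$, Theorem 4(c) gives a lower bound with weaker constants. The exact curve for fixed $d$, and the corresponding curve with hidden terminals, remain open.

## Appendix

### A. Proof of Theorem 1

Consider one session. Give each AP $i$ enough private, independent, uniform dummy variables that they and the values $U_j$ of its neighbors make exactly $d$ *comparison variables*. Let $Z_i=1$ if $U_i\le p$ and $U_i$ is smaller than all of them, and let $Z_i=0$ otherwise. Then $Z_i\le X_i$.

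**Lemma 1.**

1. *$\mathbb P(Z_i=1)=q$.*
2. *If $i\ne j$ are nonadjacent, then $\mathbb P(Z_i=Z_j=1)\ge q^2$.*
3. *For any $\ell$ distinct APs, the probability that all have $Z_i=1$ is at most $\ell!\,(2q)^\ell$.*

**Proof.** The first probability is $\int_0^p(1-v)^d\,dv=q$.

For the second, condition on $U_i=v$ and $U_j=v'$. A common neighbor exceeds both values with probability $1-\max\{v,v'\}\ge(1-v)(1-v')$. The conditional probability is therefore at least $(1-v)^d(1-v')^d$, and we integrate over $[0,p]^2$.

For the third, the event is empty if two of the APs are adjacent. Otherwise, consider only the comparison variables of the AP with the largest value. The probability is at most
$$\int_0^p\ell v^{\ell-1}(1-v)^d\,dv\le\min\left\{p^\ell,\frac{\ell!}{(d+1)^\ell}\right\}.$$
Finally, $q\ge(1-e^{-1})\min\{p,1/(d+1)\}$. ∎

Adjacent APs never transmit together, and each transmits with probability at least $q$. Both are therefore silent for $s$ sessions with probability at most $(1-2q)^s$. They then receive the same spare channel with probability $1/R$. Summing over at most $nd/2$ edges proves the first claim.

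For the second claim take $s=k$. Since $\mathbb E|W|\le ne^{-kq}$, we have $|W|\le2ne^{-kq}$ with probability at least $1/2$. In that case give each AP in $W$ its own channel, and otherwise decline. ∎

### B. Proof of Theorem 2

Put $m=\lceil\sqrt d\,\rceil$. By (1),
$$2m\le d+1,\qquad mq\le2\epsilon,\qquad m\epsilon\ge1,\qquad 4md\le d^2\le n^{2\epsilon}.$$
Call an edge of $H$ *false* if it is not an edge of $G$. Let $F$ be the set of nodes incident to a false edge.

We will show that, with probability at least $1-1/n$, every component of $H[F]$ has at most $2m$ nodes. This suffices. Nodes outside $F$ have degree at most $d$ in $H$, and a subgraph contained in $F$ has maximum degree at most $2m-1\le d$. So every subgraph of $H$ has a node of degree at most $d$, and smallest-last coloring uses at most $d+1$ colors.

*1) Witnesses for a large component.* Suppose that a component has more than $2m$ nodes. Start with one of its false edges, and let $S$ consist of the two endpoints. Repeat the following step $m-1$ times. Choose a node $j\notin S$ of the component that is adjacent in $H$ to some $i\in S$.

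- If $j$ has a false edge to $S$, record this edge and add $j$ to $S$.
- Otherwise $ij$ is an edge of $G$, and $j$ has a false edge $jj'$ with $j'\notin S$. Record $jj'$ and add both $j$ and $j'$ to $S$.

The process can always continue, because $|S|\le2m$ throughout. It produces a set $S\subseteq W$ of at least $m$ nodes and $m$ distinct nonadjacent pairs of $G$ with disjoint signatures. We call this a *witness*.

Each step has at most $2mn+2mdn\le4mdn$ outcomes. For the fixed graph $G$, the number of possible witnesses is thus at most
$$n^2(4mdn)^{m-1}\le n^{1+m(1+2\epsilon)}.$$

*2) Probability of a witness.* Fix a possible witness and $m$ of its nodes. By Lemma 1 and the Bonferroni inequality, the probability that one of these nodes transmits in a given session is at least
$$mq-\binom m2\,8q^2\ge mq(1-48\epsilon).$$
Two distinct pairs cover at least three nodes. Hence the probability that some recorded pair transmits together in a given session is at least
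$$mq^2-\binom m2\,48q^3\ge mq^2(1-48\epsilon).$$
Use the first bound in sessions $1,\dots,s$ and the second in the remaining sessions. The witness occurs with probability at most
$$\exp\left(-m(1-48\epsilon)\big(sq+(k-s)q^2\big)\right)\le n^{-m(1+4\epsilon)},$$
because $(1-48\epsilon)(1+100\epsilon)\ge1+4\epsilon$. The union bound gives $n^{1-2m\epsilon}\le1/n$. ∎

### C. Proof of Theorem 3

Let $\mu$ be the law of one random set. For a family $A$ of subsets of $[k]$, define
$$D_A(x)=\mu\{y\in A:y\cap x=\emptyset\}.$$
This function can only decrease when $x$ is enlarged.

*1) Families with small degrees are small.* The first step of the next proof is the biased Hoffman bound; see [17].

**Lemma 2.** *If $D_A(x)<\tau$ for all $x\in A$, then $\mu(A)<u+u^2$.*

**Proof.** Let $\nu$ be the law of a pair of disjoint sets $(x,y)$ in which each element, independently, goes to $x$ with probability $u$, to $y$ with probability $u$, and to neither otherwise. Both marginals are $\mu$.

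In one coordinate, the associated reversible Markov operator has eigenvalues $1$ and $-u/(1-u)\in[-1,0)$. All eigenvalues of the product operator are therefore at least $-u/(1-u)$. With $\alpha=\mu(A)$, this gives
$$\nu(A\times A)\ge\alpha^2-\frac u{1-u}\,\alpha(1-\alpha)=\frac{\alpha(\alpha-u)}{1-u}.$$
Suppose that $\alpha\ge u+u^2$. Then $\nu(A\times A)\ge u^3$.

A calculation in each coordinate shows that
$$\sum_{x,y}\frac{\nu(x,y)^2}{\mu(x)\mu(y)}=\left(1+\frac{u^2}{(1-u)^2}\right)^k\le\frac{u^6}{\tau}.$$
Apply the Cauchy–Schwarz inequality over the disjoint pairs in $A\times A$. We obtain
$$u^6\le\nu(A\times A)^2\le\frac{u^6}{\tau}\sum_{x\in A}\mu(x)D_A(x)<u^6,$$
a contradiction. ∎

*2) Increasing containers.* For $T\subseteq[N]$ define
$$B(T)=\{y:y\cap x_j\ne\emptyset\text{ for all }j\in T\},\qquad C(T)=\{y\in B(T):D_{B(T)}(y)<\tau\}.$$
Both conditions defining $C(T)$ are preserved when $y$ is enlarged, so $C(T)$ is increasing. Since $D_{C(T)}\le D_{B(T)}$, Lemma 2 gives $\mu(C(T))<u+u^2$.

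Every $I\subseteq[N]$ contains a set $T$ with $|T|\le1/\tau$ such that
$$D_{B(T)}(x_i)<\tau\quad\text{for all }i\in I. \tag{3}$$
To find it, start with $T=\emptyset$ and add any $i\in I$ that violates (3). Each addition reduces $\mu(B(T))$ by at least $\tau$, so there are at most $1/\tau$ additions.

*3) Many sample points avoid the containers.* Harris's inequality [8] states that, under a product measure, an intersection of decreasing events has probability at least the product of their probabilities. Applied to the complements of the containers, it shows that for any $T_1,\dots,T_r$,
$$\mu\{y:y\notin C(T_1)\cup\dots\cup C(T_r)\}\ge\beta.$$
Fix index sets $T_1,\dots,T_r$, each of size at most $1/\tau$. Call an index $i$ *uncovered* if it lies in no $T_a$ and $x_i$ lies in no $C(T_a)$.

By hypothesis $r/\tau\le N/2$. Condition on the sets indexed by $\bigcup_aT_a$, which determine the containers. Each of the other indices, of which there are at least $N/2$, is uncovered independently with probability at least $\beta$. By the Chernoff bound, fewer than $\beta N/4$ are uncovered with probability at most $e^{-\beta N/16}$.

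There are at most $(N+1)^{r/\tau}\le e^{\beta N/32}$ choices of $(T_1,\dots,T_r)$. So with probability at least $1-e^{-\beta N/32}$, every choice leaves at least $\beta N/4$ uncovered indices. Assume this from now on.

*4) Counting pairs.* Fix a coloring. Call distinct indices *partners* if they have the same color and disjoint sets. Call an index *light* if it has at most
$$\Delta=\frac{\beta\tau N}{8r}$$
partners, and *heavy* otherwise. For each color $a$, apply (3) to the light indices of that color to obtain $T_a$.

Let $i$ be light, uncovered and of color $a$. It satisfies (3), but $x_i\notin C(T_a)$. Hence $x_i\notin B(T_a)$, and $i$ is a partner of a member of $T_a$. Those members are light, so there are at most $(r/\tau)\Delta=\beta N/8$ such indices $i$ over all colors.

At least $\beta N/8$ indices are therefore heavy. The number of partner pairs is at least
$$\frac12\cdot\frac{\beta N}8\cdot\Delta=\frac{\beta^2\tau N^2}{128r}.\qquad∎$$

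### D. Proof of Theorem 4

*1) Construct the graphs.* Form $N=\lfloor n/d\rfloor$ *cells* of $d$ nodes each. One node of each cell, its *port*, is adjacent to all other nodes of the cell. For forests, each cell is a star. For unit interval graphs, each cell is a clique. Any remaining nodes are isolated, and we regard their observations as part of the rule's own randomness.

For a matching $M$ on the ports, let $G_M$ be the graph obtained by adding the edges of $M$. It has maximum degree at most $d$. With stars it is a forest. With cliques it is a unit interval graph: for a matched pair of cells, place the ports at $0$ and $1$ and the other nodes at $-1/2$ and $3/2$.

We give the rule some extra information, which can only help it. In each session we reveal the *state* $(X,\omega)$ of every cell. Here $X$ indicates whether the port transmits, and $\omega$ lists the other contenders of the cell in back-off order. The state determines the cell's transmission pattern. Let $\mathbf S$ denote all the states, and let $P_M$ be their law under $G_M$.

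Say that a port *wins* if it is the first contender in its cell. Given $\omega$, this has probability
$$a=\frac p{|\omega|+1}\in(0,1).$$
An unmatched port transmits exactly when it wins. Since $|\omega|$ is binomial with parameters $d-1$ and $p$, the overall probability of winning is
$$u=\mathbb Ea=\frac{1-(1-p)^d}{d},\qquad q\le u\le\left(1+\frac1d\right)q,\qquad u\le\frac1d. \tag{4}$$
Thus the signatures of unmatched ports are independent random sets as in Theorem 3.

*2) Likelihood ratio of one edge.* Two matched ports behave as if unmatched, except that when both win, only the earlier one transmits. Let their states in one session be $(X,\omega)$ and $(X',\omega')$. The likelihood ratio against two unmatched cells is $0$ if $X=X'=1$, and otherwise has the form $1+b$.

We have $b=0$ when $X=X'=0$, and we also set $b=0$ when $X=X'=1$. When $(X,X')=(1,0)$,
$$0\le b=\frac{\mathbb P(\text{both win and the first port is earlier}\mid\omega,\omega')}{a(1-a')}\le\frac{a'}{1-a'}.$$
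The case $(0,1)$ is symmetric. Write $\mathbb E_0$ for expectation with both cells unmatched. The total probability that has been moved is $u^2$, so
$$\mathbb E_0b=u^2,\qquad \mathbb E_0b^2\le2u\,\mathbb E\frac{a^2}{1-a}.$$

To bound the last term, put $\theta=\min\{p,1/d\}\le2u$. We have $a\le1/2$ unless $\omega$ is empty, so
$$\mathbb E\frac{a^2}{1-a}\le2\,\mathbb Ea^2+p^2(1-p)^{d-2}.$$
The binomial estimate
$$\mathbb E\frac1{(|\omega|+1)(|\omega|+2)}\le\frac1{p^2d(d+1)}$$
gives $\mathbb Ea^2\le\min\{p^2,2/d^2\}\le2\theta^2$. Also $p^2(1-p)^{d-2}\le\min\{p^2,4/d^2\}\le4\theta^2$. Therefore
$$\mathbb E_0b^2\le16u\theta^2\le64u^3. \tag{5}$$

Let $\Lambda_{ij}$ be the product of these likelihood ratios over all $k$ sessions, for the cells of ports $i$ and $j$. Then
$$P_M(\mathbf S)=P_\emptyset(\mathbf S)\prod_{ij\in M}\Lambda_{ij},\qquad \Lambda_{ij}\ge1\text{ whenever }x_i\cap x_j=\emptyset. \tag{6}$$

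**Lemma 3.** *Suppose that $\epsilon\le1/100$ and $ku^2\le L$. For two unmatched ports,*
$$\mathbb P\left(x_i\cap x_j=\emptyset,\ \Lambda_{ij}<e^{ku^2}n^{-67\epsilon}\right)\le n^{-3}.$$

**Proof.** Put $h=1/\epsilon$, so that $h\ge1$ and $h^2u\le1$. For $b\ge0$ we have $(1+b)^{-h}\le1-hb+h^2b^2$. By (5),
$$\mathbb E_0(1+b)^{-h}\le1-hu^2+64u^2.$$
On disjoint signatures, $\Lambda_{ij}$ is the product of the $k$ independent factors $1+b$. Markov's inequality bounds the probability by
$$\left(e^{ku^2}n^{-67\epsilon}\right)^he^{-hku^2+64L}=n^{-3}.\qquad∎$$

*3) Hide a random matching.* Choose $M$ with probability proportional to $\lambda^{|M|}$, where $\lambda>0$ will be specified. Each pair belongs to $M$ with probability at most $\lambda$. By Markov's inequality,
$$\mathbb P(|M|>N/4)\le2\lambda N. \tag{7}$$
When $|M|\le N/4$, the number of unmatched ports satisfies $N'\ge N/2\ge n/(4d)$. Conditional on $M$, their cells are independent and have the unmatched law.

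Call $(M,\mathbf S)$ *$K$-rich* if every assignment of $r$ channels satisfies
$$\lambda\sum\Lambda_{ij}\ge K,$$
where the sum is over pairs of unmatched ports that share a channel.

**Lemma 4.** *For every $r$-channel rule and every integer $y\ge1$,*
$$\mathbb P(\text{fewer than }y\text{ conflicts})\le\mathbb P\big((M,\mathbf S)\text{ is not }K\text{-rich}\big)+\frac yK.$$

**Proof.** Condition on the rule's own randomness, so that the assignment is a function of $\mathbf S$. Let $Y$ be the number of conflicts among the edges of $M$. If $i$ and $j$ are unmatched, (6) gives
$$\mathbb P(M\cup\{ij\},\mathbf S)=\lambda\Lambda_{ij}\,\mathbb P(M,\mathbf S).$$
If $i$ and $j$ share a channel, adding $ij$ increases $Y$ by one. A pair $(M',\mathbf S)$ with $Y=z+1$ arises in this way from at most $z+1$ smaller matchings. Hence
$$K\,\mathbb P(Y=z,\ K\text{-rich})\le(z+1)\,\mathbb P(Y=z+1).$$
Summing over $0\le z<y$ gives $K\,\mathbb P(Y<y,\ K\text{-rich})\le y$. ∎

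*4) Proof of (a) and (b).* Fix $M$ with $|M|\le N/4$. By (1) and (2),
$$N'\ge n^{1-\epsilon},\qquad r\le n^\epsilon,\qquad u\ge n^{-\epsilon},\qquad n^\epsilon\ge128.$$
By (4), and since $d\ge10^4$, the parameters of Theorem 3 satisfy
$$\beta\ge e^{-rq(1+5/d)}\ge e^{-rq}n^{-\epsilon},\qquad \tau\ge u^6e^{-kq^2(1+5/d)}\ge e^{-kq^2}n^{-7\epsilon}.$$
Thus $\beta\tau N'\ge n^{91\epsilon}$, while $32r\log(N'+1)\le n^{2\epsilon}$. So Theorem 3 applies, and its failure probability is at most $1/n$. Outside that failure event, every assignment has at least
$$n^{2-13\epsilon}e^{-2rq-kq^2} \tag{8}$$
pairs of unmatched ports with the same channel and disjoint signatures.

For (a), take $M=\emptyset$. With probability at least $1-1/n$, every assignment has such a pair $ij$. By (6), the same observations have positive probability under $G_{\{ij\}}\in\mathcal F$, where $ij$ would be a conflict. A certified rule must therefore decline.

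For (b), take $\lambda=n^{-1-\epsilon}$. Conditions (2) and (4) imply $kq^2\le ku^2\le L$. By Lemma 3 and a union bound, with probability at least $1-1/n$ all pairs counted in (8) have $\Lambda_{ij}\ge e^{kq^2}n^{-67\epsilon}$. Together with (7), this shows that $(M,\mathbf S)$ is $K$-rich for
$$K=n^{1-81\epsilon}e^{-2rq},$$
except with probability at most $2n^{-\epsilon}/d+2/n$.

Put $y=\lfloor n^{1-100\epsilon}e^{-2rq}\rfloor$. If $y=0$ there is nothing to prove. Otherwise Lemma 4 bounds the probability of fewer than $y$ conflicts by
$$\frac{2n^{-\epsilon}}d+\frac2n+n^{-19\epsilon}\le n^{-\epsilon}.$$
This is an average over $M$, so the bound holds for some $G_M$.

*5) Proof of (c).* Now $u\le1/2$ and $u\le3q/2$. Since $1-v\ge e^{-2v}$ on $[0,3/4]$,
$$\beta\ge e^{-9rq/2}\ge n^{-9/40},\qquad \tau\ge u^6e^{-9kq^2}\ge u^6n^{-9/20}.$$
For large $n$, Theorem 3 applies to the unmatched ports. With probability tending to one, every assignment has at least $n^{1.1-o(1)}$ pairs of them with the same channel and disjoint signatures. Each such pair has $\Lambda_{ij}\ge1$. Take $\lambda=n^{-1.05}$, and apply (7) and Lemma 4 with $K=n^{0.05-o(1)}$ and $y=1$. ∎

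### E. Proof of Theorem 5

By (1), both $d$ and $L/q$ are $n^{o(1)}$. Also $d+1\le1/q=o(L/q)$.

*1) Part (i).* For the upper bounds, use Theorem 1 with $s=k$. For $r^*$, take $R=\lceil nde^{-2kq}\rceil$ and apply Markov's inequality.

For the lower bounds, use the construction of Appendix D with $\lambda=n^{-1-\epsilon}$. Given $|M|\le N/4$, the number of unmatched ports with empty signature is binomial with mean $N'(1-u)^k=n^{1-\gamma-o(1)}$. For $\gamma<1$, it is therefore at least some $w=n^{1-\gamma-o(1)}$ with probability tending to one.

When $M=\emptyset$, a certified rule must give these ports distinct channels, as in the proof of Theorem 4(a). This proves the bound on $r^\circ$.

Now let $\gamma<1/2$ and $r\le n^{1-2\gamma-\eta}$, with $\eta>0$ fixed. By convexity, at least $w^2/(4r)$ pairs of these ports share a channel, and each has $\Lambda_{ij}\ge1$. Lemma 4, with $K=\lambda w^2/(4r)\ge n^{\eta-o(1)}$ and $y=1$, shows that the success probability tends to zero.

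*2) Part (ii).* If $\liminf kq/L>1/2$, use Theorem 1 with $R=1$ and $s=\lceil\log(nd)/(2q)\rceil$, which is eventually at most $k$. This gives $r^*(k)\le(1/2+o(1))L/q$.

If $\liminf kq/L>1$, which is automatic when $\kappa>0$, let $s$ be the least nonnegative integer satisfying the hypothesis of Theorem 2. Then $s\le k$ eventually, and $s=(1-\kappa+o(1))L/q$. Declining whenever more than $s+d+1$ channels are used gives a certified rule. Hence
$$r^*(k)\le r^\circ(k)\le(1-\kappa+o(1))L/q.$$

For the lower bounds, fix $\eta>0$. If $r\le(1-\kappa-\eta)L/q$, then (2) holds eventually, and Theorem 4(a) excludes certified rules. If also $r\le(1/2-\eta)L/q$, the number of conflicts in Theorem 4(b) is eventually at least one, which excludes all rules. Let $\eta\to0$.

*3) Part (iii).* Theorem 2 with $s=0$ gives $r^\circ(k)\le d+1$. A graph containing a clique on $d+1$ nodes needs $d+1$ channels. ∎
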